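\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\epsilon}{\varepsilon}

\title{Limit laws for the maximum of free random variables in the operator order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Among the operators that dominate positive integrable random variables $X_1,\dots,X_n$, exactly one, $Y_n$, has the smallest trace. It is the usual maximum when the variables commute. We study $Y_n$ when they are free and their common law lies in the max-domain of attraction of a classical extreme value distribution $\Phi_\gamma$. In the Gumbel case, and in the Weibull case with $\gamma<-1$, the renormalized operator $Y_n$ converges to the semicircle law. In the Fr\'echet case with $\gamma>1$, it converges to the square root of a compound free Poisson variable whose L\'evy measure solves a fixed point equation. None of these limits is a free extreme value distribution. For $-1\le\gamma<0$ we obtain no limit law, but we find the exponent of the rate of convergence of the mean, which has a phase transition at $\gamma=-1$.
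\end{abstract}

\maketitle

\section{Introduction}

\subsection{Classical and free extreme value theory}
Up to affine changes, the non-degenerate limits of renormalized maxima of independent, identically distributed variables are the Gumbel ($\gamma=0$), Fr\'echet ($\gamma>0$) and Weibull ($\gamma<0$) distributions:
\[
\Phi_0(x)=\exp(-e^{-x}),\qquad \Phi_\gamma(x)=\exp(-|x|^{-\gamma})\quad\text{for }\gamma x>0 .
\]
We write $U\in\calD(\Phi_\gamma)$ when the sample distribution function $U$ is attracted to $\Phi_\gamma$, and we put $\omega:=\sup\{x:U(x)<1\}$. For $\gamma>0$, attraction means that $1-U$ varies regularly at $\infty$ with index $-\gamma$. For $\gamma<0$, it means that $\omega<\infty$ and $1-U(\omega-s)$ varies regularly at $s=0$ with index $-\gamma$ (see \cite{G43,R87}).

Self-adjoint operators do not form a lattice in the operator order \cite{K51}. Ben Arous and Voiculescu \cite{BV06} therefore built free extreme value theory on the spectral order of Olson \cite{O71}. The spectral maximum $X_1\vee\dots\vee X_n$ of free variables has the distribution function $\max\{nU-(n-1),0\}$. Its limit laws, the free extreme value distributions, are the exponential, Pareto and beta laws, and their domains of attraction are the classical ones. The theory now includes point processes \cite{BK10}, matrix models \cite{BC10} and bi-free extremes \cite{HW20}, and Ueda \cite{U21} obtained rates of convergence in each of the three cases.

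\subsection{The maximum in the operator order}
In a tracial $W^*$-probability space $(\calM,\tau)$, the operator order still provides a canonical maximum. Call $Y\in L^1(\calM)$ a \emph{majorant} of the positive variables $X_1,\dots,X_n\in L^1(\calM)$ if $Y\ge X_i$ for all $i$. Exactly one majorant has minimal trace. Following Audenaert and Mosonyi \cite{AM14}, we call it the \emph{least upper bound}, and we denote it by $Y_n$. It is the ordinary maximum for commuting variables, it commutes with increasing affine maps, and $Y_2=(X_1+X_2+|X_1-X_2|)/2$.

This is the maximum used in two neighbouring fields. In non-commutative maximal inequalities, $\tau(Y_n)$ is the $L_1(\ell_\infty)$-norm of Pisier \cite{P98} and Junge \cite{J02}. In quantum statistics, it gives the optimal probability of discriminating $n$ states \cite{H73,YKL75}.

No general formula for $Y_n$ is known when $n\ge3$. Junge and Parcet \cite{JP10} estimated mixed norms of free variables up to multiplicative constants. For random quantum states, the case $n=2$ was solved in large dimension in \cite{PPZ16}, and Montanaro \cite{M07} gave lower bounds for many pure states. We know of no earlier limit theorem for the law of $Y_n$.

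\subsection{Main result}
Let $\{X_i\}_i$ be free positive random variables with a common distribution function $U$, and let $X$ be a classical variable with the same law. For light tails we define $u_n$, $L_n$ and $\sigma_n>0$ by
\begin{equation}\label{constants}
2n\,\E(X-u_n)_+=L_n:=\begin{cases}u_n,&\omega=\infty,\\ 1/\E[(\omega-X)^{-1}],&\omega<\infty,\end{cases}
\qquad \sigma_n^2:=n\,\E(X-u_n)_+^2 .
\end{equation}
For heavy tails we need the compound free Poisson law $\mu_\rho$ with a finite L\'evy measure $\rho$ on $(0,\infty)$. Its $R$-transform is $\int v(1-vz)^{-1}\rho(dv)$. For $t>0$ and $v\ge0$, put
\begin{equation}\label{hphi}
\frac1{h_\rho(t)}:=\int\frac{\mu_\rho(ds)}{s+t^2},\qquad
\varphi_\rho(v):=\frac2\pi\int_0^\infty\frac{dt}{h_\rho(t)+v}.
\end{equation}

\begin{thm}\label{main}
Assume that $U\in\calD(\Phi_\gamma)$.
\begin{enumerate}
\item Let $\gamma=0$ or $\gamma<-1$. Then $(Y_n-u_n)/\sigma_n$ converges in distribution to the standard semicircle law, and
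\[
\tau(Y_n)=u_n+(1+o(1))\,\sigma_n^2/L_n .
\]
\item Let $\gamma>1$, and choose $a_n$ with $n(1-U(a_n))\to1$. Exactly one finite measure $\rho$ on $(0,\infty)$ satisfies
\begin{equation}\label{fixed}
\rho((v,\infty))=\varphi_\rho(v)^\gamma,\qquad v>0 .
\end{equation}
The variable $Y_n/a_n$ converges in distribution to the image $\Lambda_\gamma$ of $\mu_\rho$ under $s\mapsto\sqrt s$.
\item Let $-1<\gamma<0$, and choose $s_n$ with $\sqrt n\,(1-U(\omega-s_n))\to1$. Then $\omega-\tau(Y_n)$ lies between two positive multiples of $s_n$ for large $n$. If $\gamma=-1$, then $\omega-\tau(Y_n)=n^{-1/2+o(1)}$.
\end{enumerate}
\end{thm}

Thus the Gumbel domain and the Weibull domains with $\gamma<-1$ share one limit, that of the free central limit theorem. The reason is that $Y_n-u_n$ is close to the centered sum of the exceedances $(X_i-u_n)_+$. The semicircle law even appears for geometric samples, which have no classical or free extreme value limit (Example \ref{G-ex}).

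The scales differ from those of the spectral maximum as well. In the Weibull case, with $\alpha=-\gamma$, parts (1) and (3) give
\[
\omega-\tau(Y_n)=\begin{cases}n^{-1/(\alpha+1)+o(1)},&\alpha\ge1,\\ n^{-1/(2\alpha)+o(1)},&\alpha\le1,\end{cases}
\]
whereas the spectral maximum approaches $\omega$ at the rate $n^{-1/\alpha+o(1)}$. As an application, Example \ref{W-ex} gives two terms of the optimal probability of discriminating many random mixed states in the limit of large dimension.

Two ranges remain open. We do not identify a limit law for $-1\le\gamma<0$. We also do not treat $0<\gamma\le1$, where the samples are not integrable except possibly at $\gamma=1$.

In parts (1) and (2), we construct an explicit majorant and prove a matching lower bound for $\tau(Y_n)$. A stability inequality then turns the agreement of the traces into an approximation of the operator. Part (1) follows from Lemmas \ref{upper} and \ref{tails} and Theorems \ref{G-Thm} and \ref{W-Thm}. Parts (2) and (3) are Theorems \ref{F-Thm} and \ref{W-Thm2}.

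\section{Preliminary}

We compute in the $*$-algebra of operators affiliated with $\calM$, and write $\|x\|_p:=\tau(|x|^p)^{1/p}$ and $x^\circ:=x-\tau(x)$. We shall use the theorem of Bercovici and Pata \cite[Theorem 3.4]{BP99}: for probability measures $\nu_n$ and integers $k_n\uparrow\infty$, the classical powers $\nu_n^{*k_n}$ converge weakly if and only if the free powers $\nu_n^{\boxplus k_n}$ do. Gaussian limits correspond to semicircular ones with the same mean and variance. Compound Poisson limits correspond to compound free Poisson ones with the same L\'evy measure.

\subsection{The least upper bound}
In this subsection $X_1,\dots,X_n$ are arbitrary positive elements of $L^1(\calM)$. A \emph{measurement} is a family of positive operators $M_1,\dots,M_n\in\calM$ with sum $1$. Apart from \eqref{stab2}, the next lemma is known for matrices \cite{H73,YKL75,AM14}. We include the proof for completeness.

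\begin{lem}\label{LUB}
There is a unique majorant $Y$ of minimal trace. It is affiliated with the von Neumann algebra generated by $X_1,\dots,X_n$, and $\tau(Y)$ is the maximum of $\sum_i\tau(X_iM_i)$ over all measurements. Every bounded majorant $Y'$ satisfies
\begin{equation}\label{stab2}
\|Y'-Y\|_2^2\le\|Y'\|\,(\tau(Y')-\tau(Y)).
\end{equation}
\end{lem}
\begin{proof}
By weak$^*$ compactness, the maximum is attained at some measurement $(M_i)$. Put $Y:=\sum_iX_iM_i$. Fix $j$ and $a\in\calM$ such that $a+a^*$ is positive and invertible. Replace every $M_i$ by $(1-ta)^*M_i(1-ta)$, and then add $1-(1-ta)^*(1-ta)$ to the $j$-th operator. For small $t>0$ the result is a measurement, so differentiation at $t=0$ gives
\[
\operatorname{Re}\tau((Y-X_j)a)\ge0 .
\]
By continuity this holds whenever $a+a^*\ge0$. Skew-adjoint $a$ show that $Y=Y^*$, and positive $a$ show that $Y\ge X_j$.

Let $Y'$ be any majorant and put $H_i:=Y'-X_i\ge0$. Then $Y'-Y=\sum_iH_iM_i$, so $\tau(Y')\ge\tau(Y)$. Equality forces $H_iM_i=0$ for all $i$, and hence $Y'=Y$. The conditional expectation of $Y$ onto the algebra generated by the $X_i$ is a majorant with the same trace, so it equals $Y$. Finally, the column $(M_i^{1/2})_i$ is an isometry. If $Y'$ is bounded, this gives
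\[
\Big\|\sum_iH_iM_i\Big\|_2^2\le\sum_i\tau(H_iM_iH_i)\le\|Y'\|\sum_i\tau(H_iM_i),
\]
which is \eqref{stab2}.
\end{proof}

The next estimate is suggested by the weighted square root measurements of Belavkin \cite{B75}.

\begin{lem}\label{sqrt}
Let $w$ be a Borel function with $0\le w(x)\le x^2$. With the convention $w(0)/0=0$, put
\[
S:=\sum_iw(X_i),\qquad J:=2\tau(S^{1/2})-\sum_i\tau(w(X_i)/X_i).
\]
Then $J\le\tau(Y)$ and $\|Y-S^{1/2}\|_1^2\le\tau(Y)(\tau(Y)-J)$.
\end{lem}
\begin{proof}
Let $Z:=Y+\epsilon$ with $\epsilon>0$. Since $Z^{-1}\le(X_i+\epsilon)^{-1}$, we have
\[
\|S^{1/2}Z^{-1/2}\|_2^2=\sum_i\tau\big(w(X_i)^{1/2}Z^{-1}w(X_i)^{1/2}\big)\le\sum_i\tau(w(X_i)/X_i)<\infty .
\]
In particular $S^{1/2}\in L^1(\calM)$. Expanding the square, we get $\|Z^{1/2}-S^{1/2}Z^{-1/2}\|_2^2\le\tau(Z)-J$. Multiplication by $Z^{1/2}$ on the right and H\"older's inequality give $\|Z-S^{1/2}\|_1^2\le\tau(Z)(\tau(Z)-J)$. Let $\epsilon\to0$ in the last two inequalities.
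\end{proof}

\begin{remark}\label{matrices}
Fix $n$. Suppose that uniformly bounded positive matrices $X_1^N,\dots,X_n^N$ converge in joint distribution to $X_1,\dots,X_n$ as their size $N$ tends to infinity. Then the eigenvalue distribution of their least upper bound $Y^N=\sum_iX_i^NM_i^N$ converges to the law of $Y$, with all moments. Indeed, $(Y^N)_N$ is bounded. In any tracial ultraproduct it is a majorant of the variables $(X_i^N)_N$, and its trace is attained by the measurement $(M_i^N)_N$. By Lemma \ref{LUB} it is their least upper bound, whose law depends only on their joint law.
\end{remark}

\subsection{Inequalities for free random variables}
Let $\calM_1,\dots,\calM_k$ be free von Neumann subalgebras. We may assume that they generate $\calM$, acting on $L^2(\calM)$. A \emph{reduced word} is a non-empty product of centered elements in which neighbouring factors come from different subalgebras. Let $f_j$ be the projection onto the closed span of the reduced words that begin in $\calM_j$, and let $e_j:=1-f_j$. The projections $f_j$ are mutually orthogonal, and
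\begin{equation}\label{eae}
e_jae_j=\tau(a)e_j,\qquad\|ae_j\|=\|e_ja\|=\|a\|_2,\qquad a\in\calM_j .
\end{equation}
Part (1) below is Voiculescu's norm estimate \cite{V86}, with the same proof. Part (3) is a form of the familiar bound for a spectral edge by the $R$-transform (compare \cite{L01}).

\begin{lem}\label{free}
\begin{enumerate}
\item If $x_j\in\calM$ and $e_jx_je_j=0$ for all $j$, then
\[
\Big\|\sum_jx_j\Big\|\le\max_j\|x_j\|+\Big(\sum_j\|x_je_j\|^2\Big)^{1/2}+\Big(\sum_j\|e_jx_j\|^2\Big)^{1/2}.
\]
\item If $R\in\calM_1$ is positive and $P\in\calM_2$ is a projection, then
\[
\|PRP\|^{1/2}\le\tau(R)^{1/2}+\|R\|^{1/2}\tau(P)^{1/2}.
\]
\item Let $h>0$. If each $A_j\ge0$ is affiliated with $\calM_j$ and has a bounded inverse with $\tau(A_j^{-1})\le1/h$, then $A_1+\dots+A_k\ge(k-1)h$.
\end{enumerate}
\end{lem}
\begin{proof}
For (1), write $x_j=f_jx_jf_j+f_jx_je_j+e_jx_jf_j$ and use the orthogonality of the $f_j$. For (2), the relation $f_1\le e_2$ gives $\|R^{1/2}P\|\le\|R^{1/2}e_1\|+\|R^{1/2}\|\,\|e_2P\|$, and \eqref{eae} applies. For (3), we have $\|e_jA_j^{-1/2}\|^2\le1/h$ by \eqref{eae}. Hence $A_j\ge he_j$ as quadratic forms. It remains to note that $\sum_je_j=k-\sum_jf_j\ge k-1$.
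\end{proof}

From now on the $X_i$ are free and positive, with distribution function $U$. Given a level $u$, we write
\[
B_i:=(X_i-u)_+,\qquad D_i:=(u-X_i)_+,\qquad b:=\tau(B_1),\qquad T:=\sum_{i=1}^nB_i^\circ .
\]

\begin{lem}\label{majorant}
Let $\delta>0$ and $h:=1/\tau((D_1+\delta)^{-1})$. If $h>b$ and $\tau(B_1^2)<\infty$, then
\[
u+\delta+b+\frac{n\tau(B_1^2)}{h-b}+T
\]
is a majorant of $X_1,\dots,X_n$.
\end{lem}
\begin{proof}
Put $\theta:=\tau(B_1^2)/(h-b)$ and $m:=h+\theta$. Then $m+B_j^\circ\ge h-b>0$. The identity
\[
\frac1{m+y}=\frac1m-\frac y{m^2}+\frac{y^2}{m^2(m+y)}
\]
gives $\tau((m+B_j^\circ)^{-1})\le(m+\theta)/m^2\le1/(m-\theta)=1/h$. Fix $i$, and apply Lemma \ref{free}(3) to $D_i+\delta$ and the operators $m+B_j^\circ$, $j\ne i$. We obtain
\[
D_i+\delta+(n-1)\theta+T-B_i^\circ\ge0 .
\]
Since $X_i=u+b+B_i^\circ-D_i$, the claim follows.
\end{proof}

\subsection{Conditions for light tails}
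Assume that $\E X^4<\infty$ if $\omega=\infty$, and that $\E[(\omega-X)^{-1}]<\infty$ if $\omega<\infty$. By monotonicity, \eqref{constants} has a unique solution $u_n<\omega$. Moreover $u_n\to\omega$ and $1-U(u_n)\to0$. We take $u=u_n$ above and often omit the index $n$ from $u$, $L$ and $\sigma$. Thus $nb=L/2$ and $n\tau(B_1^2)=\sigma^2$. We call $U$ \emph{light-tailed} if, in addition, the following hold as $n\to\infty$:
\begin{align}
&\sigma/L\to0,\label{C1}\\
&n\tau(B_1^4)/\sigma^4\to0,\label{C2}\\
&L\,\tau\big((D_1+\eta\sigma^2/L)^{-1}\big)\to1\quad\text{for every }\eta\in(0,1].\label{C3}
\end{align}

\begin{lem}\label{upper}
If $U$ is light-tailed, then $\|T\|_4=O(\sigma)$ and $T/\sigma$ converges in distribution to the standard semicircle law. There are numbers $\epsilon_n\to0$ such that
\[
Y_n':=u+(1+\epsilon_n)\sigma^2/L+T
\]
is a majorant of $X_1,\dots,X_n$ for large $n$.
\end{lem}
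\begin{proof}
By the Cauchy--Schwarz inequality, $nb^2\le\sigma^2(1-U(u))=o(\sigma^2)$. Hence $\tau(T^2)=\sigma^2-nb^2\sim\sigma^2$ and $b=2nb^2/L=o(\sigma^2/L)$. Freeness gives $\tau(T^4)\le2\sigma^4+16n\tau(B_1^4)=O(\sigma^4)$. Since \eqref{C2} is Lyapunov's condition, the Bercovici--Pata theorem gives the semicircular limit.

Apply Lemma \ref{majorant} with $\delta=\eta\sigma^2/L$. By \eqref{C3} we have $h-b\sim L$, so $u+(1+2\eta)\sigma^2/L+T$ is a majorant for large $n$. Now let $\eta$ tend to zero slowly with $n$.
\end{proof}

\begin{lem}\label{tails}
If $U\in\calD(\Phi_\gamma)$ with $\gamma=0$ or $\gamma<-1$, then $U$ is light-tailed.
\end{lem}
\begin{proof}
We use the following classical fact \cite{BH74,R87}. All moments of $X$ are finite. As $x\uparrow\omega$, the law of $X-x$ given $X>x$, suitably scaled, converges together with all its moments. The limit is exponential if $\gamma=0$, and has the tail $(1-y)^\alpha$ on $[0,1]$ if $\gamma=-\alpha<0$.

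For $0\le x<\omega$, put $I_0(x):=1-U(x)$, $I_k(x):=\E(X-x)_+^k/k!$ and $a:=I_2/I_1$. It follows that, as $x\uparrow\omega$,
\[
I_4=O(I_2a^2),\qquad \frac{I_0I_2}{I_1^2}\to\kappa:=\begin{cases}1,&\gamma=0,\\(\alpha+1)/(\alpha+2),&\gamma=-\alpha.\end{cases}
\]
Our assumption on $\gamma$ says that $\kappa>2/3$. The function $a$ is locally Lipschitz, with $a'=I_0I_2/I_1^2-1$ almost everywhere. Thus $a'\ge-1$ and $a'\to\kappa-1$. If $\omega=\infty$, then $\gamma=0$ and $a(x)=o(x)$. If $\omega<\infty$, then $a(x)\le\omega-x$.

Let $q:=I_2/a^3$. Then $q'=-(1+3a')q/a$, where $1+3a'\to3\kappa-2>0$, and $I_0/a^2\sim\kappa q/a$. Therefore
\begin{equation}\label{integrable}
\int_x^\omega\frac{I_0(y)}{a(y)^2}\,dy\le Cq(x)\quad\text{for $x$ near $\omega$}.
\end{equation}
If $\omega=\infty$, then $xq'(x)/q(x)\to-\infty$, so $q(x)=o(1/x)$. If $\omega<\infty$, then \eqref{integrable} shows that
\begin{equation}\label{harmonic}
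\E\frac1{\omega-X}=\frac1\omega+\int_0^\omega\frac{I_0(x)}{(\omega-x)^2}\,dx<\infty .
\end{equation}

Now $\sigma^2=2nI_2(u)=La(u)$ and $a(u)/L\to0$, which is \eqref{C1}. Also $n\tau(B_1^4)/\sigma^4=O(a(u)^2/\sigma^2)=O(a(u)/L)$, which gives \eqref{C2}. For $\delta=\eta a(u)$ we have
\begin{equation}\label{parts}
\tau((D_1+\delta)^{-1})=\frac1{u+\delta}+\int_0^u\frac{I_0(x)}{(u-x+\delta)^2}\,dx .
\end{equation}
Here $u-x+\delta\ge\eta a(x)$, because $a'\ge-1$. If $\omega<\infty$, then \eqref{parts} tends to \eqref{harmonic} by \eqref{integrable} and dominated convergence. If $\omega=\infty$, then $\delta=o(u)$, the integral over $[0,u/2]$ is at most $4\E X/u^2$, and the remaining integral is at most $C\eta^{-2}q(u/2)=o(1/u)$. This proves \eqref{C3}.
\end{proof}

\section{Gumbel case}

In this section $U$ is light-tailed and $\omega=\infty$, so that $L=u$. Distributions in $\calD(\Phi_0)$ with $\omega<\infty$ are covered by Theorem \ref{W-Thm}. We use Lemma \ref{sqrt} with the weight $w(x):=2u(x-u)_+$. Since $nb=u/2$, we have $S=u^2+2uT$.

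\begin{lem}\label{G-Lem}
We have $\|S^{1/2}-u-T\|_1\le2\sigma^2/u$ and $J\ge u+\sigma^2/u-O(\sigma^3/u^2)$.
\end{lem}
\begin{proof}
For $t\ge-1/2$, put $d(t):=1+t+\sqrt{1+2t}$. Then
\[
\sqrt{1+2t}=1+t-\frac{t^2}{d(t)},\qquad d(t)\ge\frac12,\qquad\Big|\frac1{d(t)}-\frac12\Big|\le|d(t)-2|\le3|t| .
\]
Substitute $t=T/u$. As $\tau(T^2)\le\sigma^2$, we get the first claim, and also
\[
2\tau(S^{1/2})\ge2u-\frac{\sigma^2}u-\frac{6\|T\|_3^3}{u^2}.
\]
On the other hand,
\[
\sum_i\tau\Big(\frac{w(X_i)}{X_i}\Big)=n\tau\Big(\frac{2uB_1}{u+B_1}\Big)\le u-\frac{2\sigma^2}u+\frac{2n\tau(B_1^3)}{u^2}.
\]
By Lemma \ref{upper} and \eqref{C2}, both $\|T\|_3^3$ and $n\tau(B_1^3)\le\sigma(n\tau(B_1^4))^{1/2}$ are $O(\sigma^3)$. Subtracting gives the bound on $J$.
\end{proof}

\begin{thm}\label{G-Thm}
If $U$ is light-tailed and $\omega=\infty$, then
\[
\tau(Y_n)=u+(1+o(1))\sigma^2/u,\qquad\|Y_n-u-T\|_1=o(\sigma).
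\]
Consequently $(Y_n-u)/\sigma$ converges in distribution to the standard semicircle law.
\end{thm}
\begin{proof}
We have $J\le\tau(Y_n)\le\tau(Y_n')$. By Lemmas \ref{upper} and \ref{G-Lem} and \eqref{C1}, all three numbers equal $u+(1+o(1))\sigma^2/u$. Lemma \ref{sqrt} now yields
\[
\|Y_n-S^{1/2}\|_1^2\le\tau(Y_n)\cdot o(\sigma^2/u)=o(\sigma^2).
\]
Together with Lemma \ref{G-Lem}, this gives $\|Y_n-u-T\|_1=o(\sigma)$. By the resolvent identity, the Cauchy transforms of $(Y_n-u)/\sigma$ and $T/\sigma$ have the same limit.
\end{proof}

\begin{example}\label{G-ex}
Let $U$ be the standard exponential law, which is the free Gumbel distribution. Then $u_ne^{u_n}=2n$ and $\sigma_n^2=u_n$. Hence $(Y_n-\log n)/\sqrt{\log n}$ is asymptotically semicircular, and
\[
\tau(Y_n)=\log n-\log\log n+\log2+1+o(1).
\]
In contrast, $X_1\vee\dots\vee X_n-\log n$ is exponentially distributed for every $n$.

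Next let $U$ be a geometric law. It belongs to no max-domain of attraction \cite{R87}. For some $r\in(0,1)$, each $I_k(x)$ is comparable to $r^x$. Thus $\sigma^2$ and $n\tau(B_1^4)$ are comparable to $u$, which gives \eqref{C1} and \eqref{C2}. For $\delta=\eta\sigma^2/u$, the integral in \eqref{parts} is $O(u^{-2}+r^{u/2})$, which gives \eqref{C3}. So Theorem \ref{G-Thm} applies.
\end{example}

\section{Fr\'echet case}

Let $\gamma>1$. For a finite measure $\rho$ on $(0,\infty)$, the formula for the $R$-transform of $\mu_\rho$ shows that $h=h_\rho(t)$ solves
\begin{equation}\label{MP}
\frac{t^2}h+\int\frac v{h+v}\,\rho(dv)=1 .
\end{equation}
The left side is strictly decreasing in $h>0$, so \eqref{MP} determines $h_\rho(t)$. Since $h_\rho(t)\ge t^2$, we have $\varphi_\rho(v)\le v^{-1/2}$. The function $\varphi_\rho$ is continuous and strictly decreasing on $(0,\infty)$, and $\varphi_\rho(0+)=\varphi_\rho(0)\in(0,\infty]$.

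\begin{lem}\label{F-Lem1}
Equation \eqref{fixed} has a finite solution $\rho$.
\end{lem}
\begin{proof}
Put $K:=2^{\gamma+1}$. Let $\mathcal C$ be the set of non-increasing right-continuous functions $f$ on $(0,\infty)$ with $0\le f(v)\le\min\{K,v^{-\gamma/2}\}$. It is convex, and it is compact in $L^1(e^{-v}dv)$ by Helly's theorem. Each $f\in\mathcal C$ is the tail of a finite measure $\rho$, and the integral in \eqref{MP} equals $\int_0^\infty hf(v)(h+v)^{-2}dv$. This is continuous in $f$ for each $h$. By strict monotonicity, $h_\rho(t)$ is continuous in $f$. By dominated convergence, so is $\varphi_\rho(v)$ for $v>0$. Hence $f\mapsto\min\{K,\varphi_\rho^\gamma\}$ is a continuous map of $\mathcal C$ into itself, and Schauder's theorem provides a fixed point.

It remains to show that $\varphi_\rho(0)^\gamma\le K$ at this fixed point. We may assume that $\varphi_\rho(0)^\gamma>2$. Choose $v_0>0$ with $\varphi_\rho(v_0)^\gamma=2$, so that $\rho((v_0,\infty))=2$. Then \eqref{MP} gives $2v_0/(h_\rho+v_0)\le1$, or equivalently $h_\rho\ge(h_\rho+v_0)/2$. Therefore $\varphi_\rho(0)\le2\varphi_\rho(v_0)$, as required.
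\end{proof}

Fix any finite solution $\rho$ of \eqref{fixed}, and omit it from the notation. Then $x_0:=1/\varphi(0)>0$. Define a weight $w$ on $[0,\infty)$ by
\[
\varphi(w(x))=1/\max\{x,x_0\}.
\]
It vanishes on $[0,x_0]$ and satisfies $w(x)\le x^2$. Let $U\in\calD(\Phi_\gamma)$ and $n(1-U(a_n))\to1$. Put $\xi_i:=X_i/a_n$, and let $S_n$ and $J_n$ be the quantities of Lemma \ref{sqrt} for $\xi_1,\dots,\xi_n$ and $w$.

\begin{lem}\label{F-Lem2}
The laws of $S_n$ and $S_n-w(\xi_i)$ converge weakly to $\mu$. The number $m:=\int\sqrt s\,\mu(ds)$ is finite, and both $\tau(S_n^{1/2})$ and $J_n$ converge to $m$.
\end{lem}
\begin{proof}
Let $\rho_n$ be $n$ times the law of $w(\xi_1)$, restricted to $(0,\infty)$. For $v\ge0$, regular variation gives
\[
\rho_n((v,\infty))=n\big(1-U(a_n/\varphi(v))\big)\to\varphi(v)^\gamma=\rho((v,\infty)).
\]
Thus $\rho_n\to\rho$ weakly, and the first claim follows from the Bercovici--Pata theorem.

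Fix $1<r<\min\{\gamma,2\}$. The functional $\|\cdot\|_p^p$ is subadditive for $0<p\le1$ \cite[Theorem 4.9]{FK86}, so
\[
\tau(S_n^{r/2})\le\int v^{r/2}\rho_n(dv)\le n\tau\big(\xi_1^r\ind_{(x_0,\infty)}(\xi_1)\big).
\]
The right side is bounded by Karamata's theorem. Since $v\varphi(v)\le\sqrt v$, uniform integrability gives $\tau(S_n^{1/2})\to m<\infty$ and
\[
\sum_i\tau(w(\xi_i)/\xi_i)=\int v\varphi(v)\,\rho_n(dv)\to\int v\varphi(v)\,\rho(dv).
\]
By \eqref{hphi} and \eqref{MP}, the last integral equals
\[
\frac2\pi\int_0^\infty\Big(1-\frac{t^2}{h(t)}\Big)dt=\frac2\pi\int_0^\infty\!\!\int\frac s{s+t^2}\,\mu(ds)\,dt=m .
\]
Hence $J_n\to2m-m=m$.
\end{proof}

\begin{lem}\label{F-Lem3}
Let $\epsilon>0$. For large $n$, the operator $(1+\epsilon)(S_n+\epsilon)^{1/2}+\epsilon$ is a majorant of $\xi_1,\dots,\xi_n$.
\end{lem}
\begin{proof}
Fix $i$ and put $P:=\ind_{(\epsilon,\infty)}(\xi_i)$, so that $\tau(P)\to0$. Suppose that $A\ge0$ has a bounded inverse, and that $K\ge0$ is affiliated with $P\calM P$ and has a bounded inverse there. Then
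\begin{equation}\label{Schur}
A\ge K\iff PA^{-1}P\le K^{-1},
\end{equation}
because both sides say that $K^{1/2}A^{-1/2}$ is a contraction.

For $z\ge\epsilon$, the operator $R_z:=(S_n-w(\xi_i)+z)^{-1}$ is free from $P$, and $\|R_z\|\le1/z$. The functions $z\tau(R_z)$ are non-decreasing and bounded by $1$. By Lemma \ref{F-Lem2} they converge to $F(z):=\int z(s+z)^{-1}\mu(ds)$. Since $F$ is continuous and $F(\infty)=1$, the convergence is uniform on $[\epsilon,\infty)$, where $F\ge F(\epsilon)>0$. Hence Lemma \ref{free}(2) gives $z\|PR_zP\|\le(1+\epsilon)F(z)$ for all $z\ge\epsilon$, once $n$ exceeds a bound independent of $i$. In particular,
\[
PR_{\epsilon+t^2}P\le(1+\epsilon)h(t)^{-1}P,\qquad t>0 .
\]
Applying \eqref{Schur} and adding $w(\xi_i)$, we get $S_n+\epsilon+t^2\ge(1+\epsilon)^{-1}(h(t)+w(\xi_i))P$. By \eqref{Schur} again,
\[
P(S_n+\epsilon+t^2)^{-1}P\le(1+\epsilon)(h(t)+w(\xi_i))^{-1}P .
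\]
Integration against $(2/\pi)\,dt$ yields
\[
P(S_n+\epsilon)^{-1/2}P\le(1+\epsilon)\varphi(w(\xi_i))P\le(1+\epsilon)\xi_i^{-1}P .
\]
A third use of \eqref{Schur} gives $(1+\epsilon)(S_n+\epsilon)^{1/2}\ge\xi_iP\ge\xi_i-\epsilon$.
\end{proof}

\begin{thm}\label{F-Thm}
Let $\gamma>1$. The finite solution of \eqref{fixed} is unique. If $U\in\calD(\Phi_\gamma)$, then $\|Y_n/a_n-S_n^{1/2}\|_1\to0$, and $Y_n/a_n$ converges in distribution to $\Lambda_\gamma$.
\end{thm}
\begin{proof}
Lemmas \ref{F-Lem2} and \ref{F-Lem3} give $\limsup_n\tau(Y_n/a_n)\le(1+\epsilon)(m+\sqrt\epsilon)+\epsilon$ for every $\epsilon>0$. Since $J_n\to m$, Lemma \ref{sqrt} shows that $\|Y_n/a_n-S_n^{1/2}\|_1\to0$. Hence the law of $Y_n/a_n$ converges to the image of $\mu_\rho$ under the square root. This holds for every finite solution $\rho$, while $Y_n/a_n$ does not depend on $\rho$. As $\mu_\rho$ determines $\rho$, the solution is unique.
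\end{proof}

\begin{remark}
Since $h(t)/t^2\to1$ as $t\to\infty$, we have $\rho((v,\infty))\sim v^{-\gamma/2}$. A compound free Poisson law on $[0,\infty)$ is tail equivalent to its L\'evy measure when the latter has a regularly varying tail \cite[Corollary 3.1]{CCH}. Thus $\Lambda_\gamma((x,\infty))\sim x^{-\gamma}$, and the laws $\Lambda_\gamma$ are of pairwise different types.

The only free extreme value distributions with power tails are the affine images of Pareto laws. Suppose that $\Lambda_\gamma$ were one of them. Then $\mu$ would have a density bounded below near its left endpoint $s_0\ge0$, so $H(z):=1/\int(s+z)^{-1}\mu(ds)$ would tend to $0$ as $z\downarrow-s_0$. By analytic continuation of \eqref{MP}, we have $z=H-\int Hv(H+v)^{-1}\rho(dv)$ for $z>-s_0$, which forces $s_0=0$. But then $\varphi(0)=\int x^{-1}\Lambda_\gamma(dx)=\infty$, contrary to the finiteness of $\rho$.
\end{remark}

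\section{Weibull case}

We first assume that $U$ is light-tailed and $\omega<\infty$. Then $L$ is a constant and $\sigma\to0$. The lower bound must now detect the harmonic mean $L$ of $\omega-X$. We obtain it by testing the inequality $Y_n\ge X_i$ against a copy of $B_i$ that is tilted towards the lower part of the spectrum of $X_i$.

\begin{lem}\label{W-Lem1}
For every $c>1$ there is a constant $C$ such that, for large $n$,
\[
\tau(Y_n)-u\ge(2-c)\sigma^2/L-C\sigma^2\|Y_n-u\|_2 .
\]
\end{lem}
\begin{proof}
By monotone convergence, we can choose $\omega'<\omega$ and $c'\in[1,c]$ such that the bounded operators
\[
R_i:=c'(\omega-X_i)^{-1}\ind_{[0,\omega']}(X_i)
\]
have trace $1/L$. Let $n$ be so large that $u>\omega'$. Then $R_iB_i=0$ and $\tau(R_i^2D_i)\le c/L$. The operator $T_i:=T-B_i^\circ$ is centered and free from $X_i$. Define
\[
N_i:=(1-R_iT_i)B_i(1-T_iR_i)\ge0 .
\]
Using $B_iR_i=B_iD_i=0$ and then freeness, we find
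\[
\tau((X_i-u)N_i)=\tau(B_i^2)-\tau(R_i^2D_iT_iB_iT_i)=\tau(B_i^2)-\tau(R_i^2D_i)\,b\,\tau(T_i^2).
\]
Since $Y_n\ge X_i$, $nb=L/2$ and $\tau(T_i^2)\le\sigma^2$, summation gives
\begin{equation}\label{test}
\tau\Big((Y_n-u)\sum_iN_i\Big)\ge(1-c/2)\sigma^2 .
\end{equation}
It therefore suffices to prove that $\|\sum_iN_i-L/2\|_2=O(\sigma^2)$.

We expand $N_i$. First, $\sum_iB_i=L/2+T$. Next,
\[
\sum_iR_iT_iB_i=\frac{n-1}{2n}\,T+\frac1L\sum_iT_iB_i^\circ+b\sum_iR_i^\circ T_i+\sum_iR_i^\circ T_iB_i^\circ .
\]
In each of the last three sums, the $i$-th term is a combination of reduced words with the index $i$ in a fixed position. These terms are orthogonal in $L^2(\calM)$, and the norm of each is the product of the $L^2$-norms of its factors. The numbers $\|T_i\|_2$, $\sqrt n\,\|B_i^\circ\|_2$ and $\sqrt n\,b$ are at most $\sigma$. Hence each of the three sums is $O(\sigma^2)$ in $L^2(\calM)$. So is $T/n$, since $1/n=2b/L$. Thus $\sum_iR_iT_iB_i$ and its adjoint together cancel $T$, up to $O(\sigma^2)$.

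The remaining term is
\[
\sum_iR_iT_iB_iT_iR_i=b\sum_iR_iT_i^2R_i+\sum_iR_iT_iB_i^\circ T_iR_i .
\]
The first sum on the right has $L^2$-norm at most $nb\|R_1\|^2\|T_1\|_4^2$. This is $O(\sigma^2)$ by Lemma \ref{upper}, because $T_1$ is a conditional expectation of $T$. In the second sum, write $R_i=1/L+R_i^\circ$ on both sides. We obtain four sums of orthogonal terms, each of norm $O(\sigma^3)$.
\end{proof}

\begin{thm}\label{W-Thm}
If $U$ is light-tailed and $\omega<\infty$, then
\[
\tau(Y_n)=u+(1+o(1))\sigma^2/L,\qquad\|Y_n-u-T\|_2=o(\sigma).
\]
Consequently $(Y_n-u)/\sigma$ converges in distribution to the standard semicircle law.
\end{thm}
\begin{proof}
Lemma \ref{free}(1) gives $\|T\|\le\omega-u+2\sigma\to0$, so $\|Y_n'\|\le2\omega$ for large $n$. Put $\Delta_n:=\tau(Y_n')-\tau(Y_n)\in[0,2\omega]$. By \eqref{stab2} we have $\|Y_n'-Y_n\|_2^2\le2\omega\Delta_n$. Since $\|Y_n'-u\|_2=O(\sigma)$, Lemma \ref{W-Lem1} yields
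\[
\Delta_n\le(c-1+\epsilon_n)\sigma^2/L+C\sigma^2\big(O(\sigma)+\sqrt{2\omega\Delta_n}\big).
\]
This shows first that $\Delta_n\to0$, and then that $\limsup_nL\Delta_n/\sigma^2\le c-1$. As $c>1$ is arbitrary, $\Delta_n=o(\sigma^2)$. Hence $\|Y_n'-Y_n\|_2=o(\sigma)$, and all claims follow from Lemma \ref{upper}.
\end{proof}

\begin{example}\label{W-ex}
Let $U\in\calD(\Phi_{-\alpha})$ with $\alpha>1$. Karamata's theorem gives $\omega-u_n=n^{-1/(\alpha+1)+o(1)}$ and $\sigma_n^2/L\sim(\omega-u_n)/(\alpha+2)$. If $1-U(\omega-s)\sim ks^\alpha$, then
\[
\omega-\tau(Y_n)\sim\frac{\alpha+1}{\alpha+2}\Big(\frac{(\alpha+1)L}{2kn}\Big)^{1/(\alpha+1)} .
\]
Standard semicircular variables become positive after a shift, and they have $\alpha=3/2$, $k=2/(3\pi)$ and $L=1$. Their least upper bound fluctuates on the scale $n^{-1/5}$, and
\[
\tau(Y_n)=2-\Big(\frac57+o(1)\Big)\Big(\frac{15\pi}{8n}\Big)^{2/5}.
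\]

Next consider the random states $G_iG_i^*/\operatorname{Tr}(G_iG_i^*)$, where $G_1,\dots,G_n$ are independent $N\times N$ matrices with independent standard complex Gaussian entries. Let $p_{n,N}$ be the optimal probability of identifying one of these states, chosen uniformly, from a single copy. By Lemma \ref{LUB}, $np_{n,N}$ is the matrix trace of their least upper bound. Multiplied by $N$, the states are almost surely bounded and asymptotically free, with the Marchenko--Pastur law on $[0,4]$ (see \cite{MS17}). Here $\alpha=3/2$, $k=1/(6\pi)$ and $L=2$. By Remark \ref{matrices}, $p_{n,N}$ converges almost surely as $N\to\infty$, and
\[
\lim_{N\to\infty}p_{n,N}=\frac1n\Big\{4-\Big(\frac57+o(1)\Big)\Big(\frac{15\pi}n\Big)^{2/5}\Big\},\qquad n\to\infty .
\]
\end{example}

We turn to $-1\le\gamma<0$ and no longer assume that $U$ is light-tailed. The lower bound on $\tau(Y_n)$ now comes from a measurement supported near the top of the spectra. The multipliers in the next proof are of the same kind as the free Hilbert transforms of Mei and Ricard \cite{MR17}.

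\begin{lem}\label{W-Lem2}
Let $P_1,\dots,P_n$ be free projections of trace $p\in(0,1)$. If $\lambda:=p\sqrt n\ge36$, then there is a measurement with $M_i=P_iM_iP_i$ for all $i$.
\end{lem}
\begin{proof}
Let $\mathcal W$ be the linear span of the reduced words in $P_1^\circ,\dots,P_n^\circ$. For $x\in\mathcal W$, let $x_{jk}$ be the part of $x$ whose words begin with $P_j^\circ$ and end with $P_k^\circ$. For $\epsilon,\epsilon'\in[-1,1]^n$, put
\[
x^{\epsilon,\epsilon'}:=\sum_{j,k}\epsilon_j\epsilon_k'x_{jk},\qquad\tn x:=\sup_{\epsilon,\epsilon'}\|x^{\epsilon,\epsilon'}\|,\qquad x^{[i]}:=\sum_{j,k\ne i}x_{jk},\qquad d_i(x):=x-x^{[i]} .
\]
The maps $x\mapsto x^{\epsilon,\epsilon'}$, which include $x\mapsto x^{[i]}$, are contractions for the norm $\tn\cdot$. We have $\sum_i\epsilon_id_i(x)=x^{\epsilon,1}+x^{1,\epsilon}-\sum_i\epsilon_ix_{ii}$, and the last sum is the average of $x^{\epsilon\theta,\theta}$ over $\theta\in\{-1,1\}^n$. Hence
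\begin{equation}\label{square}
\tn{\textstyle\sum_i\epsilon_id_i(x)}\le3\tn x,\qquad\Big\|\sum_id_i(x)^*d_i(x)\Big\|\le9\tn x^2,
\end{equation}
where the second bound follows from the first by averaging over signs $\epsilon$. Moreover, $x^{[i]}$ acts by concatenation on words that begin with $P_i^\circ$, so
\begin{equation}\label{fxf}
f_ix^{[i]}f_i=0 .
\end{equation}

Define $\Theta:\mathcal W\to\mathcal W$ by $\Theta(x):=\sum_iP_ix^{[i]}P_i$. Then
\[
\Theta(x)-\lambda^2x=-p^2\sum_id_i(x)+p\sum_iP_i^\circ x^{[i]}+p\sum_ix^{[i]}P_i^\circ+\sum_iP_i^\circ x^{[i]}P_i^\circ .
\]
Let $\tn x\le1$. We bound the four terms in the norm $\tn\cdot$. The first is at most $3$ by \eqref{square}. For the second, put $y:=x^{1,\epsilon'}$, so that
\[
\Big(\sum_iP_i^\circ x^{[i]}\Big)^{\epsilon,\epsilon'}=\Big(\sum_i\epsilon_iP_i^\circ\Big)y-\sum_i\epsilon_iP_i^\circ d_i(y).
\]
By Lemma \ref{free}(1) and \eqref{square}, this operator has norm at most $(1+2\sqrt n)+3\sqrt n$. So the second term is at most $6\lambda$, and by symmetry so is the third. For the fourth, put $z_i:=P_i^\circ x^{[i]}P_i^\circ$. It begins and ends with $P_i^\circ$, so $e_iz_ie_i=0$. By \eqref{eae} and \eqref{fxf}, we have $z_ie_i=P_i^\circ e_ix^{[i]}f_iP_i^\circ e_i$. Thus $\|z_ie_i\|\le p$, and likewise $\|e_iz_i\|\le p$. Lemma \ref{free}(1), applied to $\epsilon_i\epsilon_i'z_i$, bounds the fourth term by $1+2\lambda$.

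Altogether $\Theta-\lambda^2$ has norm at most $18\lambda\le\lambda^2/2$. Hence $\Theta$ is invertible on the completion of $\mathcal W$, and its inverse has norm at most $2/\lambda^2$. Lemma \ref{free}(1) gives $\tn{\sum_iP_i^\circ}\le3\sqrt{np}$. So there is $x$ in the completion with
\[
\Theta(x)=-\sum_iP_i^\circ,\qquad\tn x\le6\sqrt{np}/\lambda^2 .
\]
For $y\in\mathcal W$, \eqref{fxf} gives $y^{[i]}=e_iy^{[i]}+f_iy^{[i]}e_i$, and hence $\|P_iy^{[i]}P_i\|\le2\sqrt p\,\tn y$. Letting $y\to x$, we obtain $K_i\in P_i\calM P_i$ with $\|K_i\|\le12/\lambda<1$ and $\sum_iK_i=np-\sum_iP_i$. The operators $M_i:=(P_i+\operatorname{Re}K_i)/(np)$ form the required measurement.
\end{proof}

\begin{thm}\label{W-Thm2}
Let $U\in\calD(\Phi_{-\alpha})$ with $0<\alpha\le1$. Put $p(s):=1-U(\omega-s)$, and choose $s_n$ with $\sqrt n\,p(s_n)\to1$. If $\alpha<1$, there are $c,C>0$ such that
\[
cs_n\le\omega-\tau(Y_n)\le Cs_n
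\]
for large $n$. If $\alpha=1$, then $\omega-\tau(Y_n)=n^{-1/2+o(1)}$.
\end{thm}
\begin{proof}
Take $C$ with $C^\alpha>36$. For large $n$, Lemma \ref{W-Lem2} applies to $P_i:=\ind_{(\omega-Cs_n,\infty)}(X_i)$. Hence $\tau(Y_n)\ge\sum_i\tau(X_iM_i)\ge\omega-Cs_n$. Note that $s_n=n^{-1/(2\alpha)+o(1)}$.

For the opposite bound, let $s>0$ be so small that $s<\omega$ and $p(s)\le1/8$. Use Lemma \ref{majorant} with $u=\omega-s$ and $\delta=s/4$. Since $D_1+\delta\ge\max\{\omega-X_1,s\}/4$, we have $h\ge1/(4g(s))\ge s/4$, where
\[
g(s):=\E\frac1{\max\{\omega-X,s\}}=\frac1\omega+\int_s^\omega\frac{p(t)}{t^2}\,dt .
\]
Also $b\le sp(s)\le s/8\le h/2$ and $\tau(B_1^2)\le s^2p(s)$. Taking the trace of the majorant, we get
\[
\omega-\tau(Y_n)\ge s\Big(\frac12-8nsp(s)g(s)\Big).
\]
If $\alpha<1$, Karamata's theorem gives $sg(s)\sim p(s)/(1-\alpha)$ as $s\to0$. For $s=4cs_n$, the subtracted term then tends to $8(4c)^{2\alpha}/(1-\alpha)$, which is less than $1/4$ for small $c$. If $\alpha=1$, then $sp(s)g(s)=s^{2+o(1)}$, and we take $s=n^{-1/2-\epsilon}$ with an arbitrary $\epsilon>0$.
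\end{proof}

\begin{thebibliography}{99}
\bibitem{AM14} K. M. R. Audenaert and M. Mosonyi, Upper bounds on the error probabilities and asymptotic error exponents in quantum multiple state discrimination, J. Math. Phys. 55 (2014), 102201.
\bibitem{BH74} A. A. Balkema and L. de Haan, Residual life time at great age, Ann. Probab. 2 (1974), 792--804.
\bibitem{B75} V. P. Belavkin, Optimal multiple quantum statistical hypothesis testing, Stochastics 1 (1975), 315--345.
\bibitem{BK10} G. Ben Arous and V. Kargin, Free point processes and free extreme values, Probab. Theory Related Fields 147 (2010), 161--183.
\bibitem{BV06} G. Ben Arous and D. V. Voiculescu, Free extreme values, Ann. Probab. 34 (2006), 2037--2059.
\bibitem{BC10} F. Benaych-Georges and T. Cabanal-Duvillard, A matrix interpolation between classical and free max operations. I. The univariate case, J. Theoret. Probab. 23 (2010), 447--465.
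\bibitem{BP99} H. Bercovici and V. Pata, Stable laws and domains of attraction in free probability theory (with an appendix by P. Biane), Ann. of Math. 149 (1999), 1023--1060.
\bibitem{CCH} A. Chakrabarty, S. Chakraborty and R. S. Hazra, Regular variation and free regular infinitely divisible laws, arXiv:1804.07119.
\bibitem{FK86} T. Fack and H. Kosaki, Generalized $s$-numbers of $\tau$-measurable operators, Pacific J. Math. 123 (1986), 269--300.
\bibitem{G43} B. Gnedenko, Sur la distribution limite du terme maximum d'une s\'erie al\'eatoire, Ann. of Math. 44 (1943), 423--453.
\bibitem{H73} A. S. Holevo, Statistical decision theory for quantum systems, J. Multivariate Anal. 3 (1973), 337--394.
\bibitem{HW20} H.-W. Huang and J.-C. Wang, Bi-free extreme values, arXiv:1811.10007.
\bibitem{J02} M. Junge, Doob's inequality for non-commutative martingales, J. Reine Angew. Math. 549 (2002), 149--190.
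\bibitem{JP10} M. Junge and J. Parcet, Mixed-norm inequalities and operator space $L_p$ embedding theory, Mem. Amer. Math. Soc. 203 (2010), no. 953.
\bibitem{K51} R. V. Kadison, Order properties of bounded self-adjoint operators, Proc. Amer. Math. Soc. 2 (1951), 505--510.
\bibitem{L01} F. Lehner, On the computation of spectra in free probability, J. Funct. Anal. 183 (2001), 451--471.
\bibitem{MR17} T. Mei and \'E. Ricard, Free Hilbert transforms, Duke Math. J. 166 (2017), 2153--2182.
\bibitem{MS17} J. A. Mingo and R. Speicher, Free Probability and Random Matrices, Springer, 2017.
\bibitem{M07} A. Montanaro, On the distinguishability of random quantum states, Comm. Math. Phys. 273 (2007), 619--636.
\bibitem{O71} M. P. Olson, The selfadjoint operators of a von Neumann algebra form a conditionally complete lattice, Proc. Amer. Math. Soc. 28 (1971), 537--544.
\bibitem{P98} G. Pisier, Non-commutative vector valued $L_p$-spaces and completely $p$-summing maps, Ast\'erisque 247 (1998).
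\bibitem{PPZ16} Z. Pucha{\l}a, {\L}. Pawela and K. \.Zyczkowski, Distinguishability of generic quantum states, Phys. Rev. A 93 (2016), 062112.
\bibitem{R87} S. I. Resnick, Extreme Values, Regular Variation, and Point Processes, Springer, 1987.
\bibitem{U21} Y. Ueda, Rates of convergence for laws of the spectral maximum of free random variables, arXiv:2105.08258.
\bibitem{V86} D. Voiculescu, Addition of certain non-commuting random variables, J. Funct. Anal. 66 (1986), 323--346.
\bibitem{YKL75} H. P. Yuen, R. S. Kennedy and M. Lax, Optimum testing of multiple hypotheses in quantum detection theory, IEEE Trans. Inform. Theory 21 (1975), 125--134.
\end{thebibliography}

\end{document}
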